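\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\res}{\wh{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title[The h-test for arbitrary roots]{Uniform size and power of the h-test of Durbin for autoregressive processes with arbitrary roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

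\begin{abstract}
We test for serial correlation in the noise of an autoregression of order $p$, with no restriction on its coefficients. Once the last observation is included in its variance estimate, the \textit{h-test} of Durbin has the correct asymptotic size uniformly over $\dR^p$. Its power function is uniformly approximated by a noncentral Chi-square law, whose parameter is given by the Blaschke product of the stable roots. The same holds for the Breusch-Godfrey test of any order. The roots may be stable, unit or explosive, may be repeated and may depend on the sample size, and the innovations need only a finite variance. For sub-Gaussian innovations, the first-order tests satisfy a uniform error bound of order $n^{-1/2}$ up to logarithms. For Gaussian innovations, they are asymptotically uniformly most powerful unbiased. We also obtain the limit and the asymptotic normality of the Durbin-Watson statistic as soon as one root is stable.
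\end{abstract}

\maketitle

\section{INTRODUCTION}

The statistic of Durbin and Watson \cite{DW} was designed for regressions on exogenous variables. It is misleading when lagged values of the response are among the regressors \cite{NW}, and this led to the \textit{h-test} of Durbin \cite{Durbin} and to the test of Breusch \cite{Breusch} and Godfrey \cite{Godfrey}. Bercu and Pro\"ia \cite{BP} described its behavior, under both hypotheses, for a stable first-order autoregression with first-order autoregressive noise, and asked what happens in the explosive case. Pro\"ia \cite{P13} treated the order $p$. His main result, Theorem 4.4 of \cite{P13}, states that $n(\wh D_n-2)^2/(4\wh\theta_{p,n}^{\,2})$ is asymptotically Chi-square when the noise is uncorrelated, and diverges otherwise. It concerns a fixed parameter with $\Vert\theta\Vert_1<1$, $|\rho|<1$ and $\theta_p\neq0$, and it requires a fourth moment and a nonzero limit for $\wh\theta_{p,n}$. Causal models with noise of any order were then studied in \cite{P18}, still with a fourth moment and outside an exceptional set of parameters. For $p=1$, moderate deviations are given in \cite{BDP}, and in \cite{JYY} for mildly stationary models.

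Beyond stability, Shin and Lee \cite{SL} found the null distribution of residual autocorrelations in the presence of unit roots. The work closest to ours is that of Nielsen \cite{Nielsen}, who showed that likelihood ratio and residual-based tests for the order keep their Chi-square null limit at a fixed parameter wherever the roots lie, even in vector models. A pointwise limit does not control the size of a test, because limit distributions in autoregressions are discontinuous at the unit circle. Uniform inference on the coefficients was developed by Mikusheva \cite{Mik} for one root close to unity, by Holberg and Ditlevsen \cite{HD} for nonexplosive systems integrated of order at most one, and by Magdalinos and Petrova \cite{MP} for one unrestricted real root. We know of no result giving the size or the power of the \textit{h-test} or of the Breusch-Godfrey test uniformly over all configurations of roots.

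\medskip

This paper provides one. For $p,q\geq1$ and $k\geq1$, let
\begin{equation}
\label{Mod}
\left\{
\begin{array}{ccl}
X_k&=&\theta_1X_{k-1}+\dots+\theta_pX_{k-p}+\veps_k,\\[1ex]
\veps_k&=&\rho_1\veps_{k-1}+\dots+\rho_q\veps_{k-q}+V_k,
\end{array}
\right.
\end{equation}
where $(V_k)_{k\geq1}$ are independent and identically distributed, with mean zero and variance $0<\sigma^2<\infty$. We write $\rho=\rho_1$ when $q=1$. Following \cite{P13}, all variables vanish at negative times and $X_0=\veps_0$. This common value is a fixed real number, also denoted $V_0$. With $d=p+q$, the parameters enter the law of $(X_k)$ only through
\begin{equation*}
A(x)=\Big(1-\sum_{j=1}^p\theta_jx^j\Big)\Big(1-\sum_{j=1}^q\rho_jx^j\Big)=\prod_{j=1}^d(1-z_jx).
\end{equation*}
We call $z_1,\dots,z_d$ the \textit{roots} of the model. Some of them may be zero. Let $\cA_d$ be the set of all real polynomials of degree at most $d$ with constant term $1$. We allow every $A=\sum_jA_jx^j$ in $\cA_d$, the process being defined by $\sum_jA_jX_{k-j}=V_k$ for $k\geq0$. The absence of serial correlation is the hypothesis $\cH_0:A\in\cA_p$. Our results are expressed through
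\begin{equation}
\label{Bla}
B(x)=\prod_{|z_j|<1}\frac{x-z_j}{1-z_jx}=\sum_{k\geq0}B_kx^k,\qquad
\delta(A)=\sum_{k=0}^{q-1}B_k^2,\qquad
\cM=\prod_{j=1}^d\max(1,|z_j|).
\end{equation}
The main one says that the test statistics behave like $\chi^2_q(n\delta(A))$, uniformly in $A$.

\medskip

Section 2 extends the limit theory of the Durbin-Watson statistic to models with unit and explosive roots. Section 3 contains the main theorem and its rate of convergence, Section 4 deals with optimality, and Section 5 concludes. Algebraic identities are collected in Appendix A. Appendix B establishes the uniform approximation from which the theorems are deduced in Appendices C and D.

\begin{rem}
We denote by $\chi^2_q(h^2)$ a noncentral Chi-square variable with $q$ degrees of freedom and noncentrality $h^2$, by $M'$ the transpose of $M$, and by $e$ the first coordinate vector of $\dR^p$. A statistic is set to zero when it is undefined. The convergence statements of Sections 2 and 3 extend, by conditioning and dominated convergence, to a random $X_0$ independent of $(V_k)_{k\geq1}$.
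\end{rem}

\section{ON THE DURBIN-WATSON STATISTIC}

Let $\Phi_k=(X_k,\dots,X_{k-p+1})'$ and $S_n=\sum_{k=0}^n\Phi_k\Phi_k'$. Unlike \cite{P13}, we add no regularizing matrix to $S_n$. The least squares estimator and the residuals are
\begin{equation*}
\wh\theta_n=S_{n-1}^{-1}\sum_{k=1}^n\Phi_{k-1}X_k,\qquad \res_k=X_k-\wh\theta_n^{\,\prime}\Phi_{k-1}\quad(0\leq k\leq n).
\end{equation*}
We write $\wh\theta_{p,n}$ for the last component of $\wh\theta_n$, and we set
\begin{equation*}
J_n=\sum_{k=0}^n\res_k^{\,2},\qquad
\wh\rho_n=\frac{\sum_{k=1}^n\res_k\res_{k-1}}{\sum_{k=1}^n\res_{k-1}^{\,2}},\qquad
\wh D_n=\frac1{J_n}\sum_{k=1}^n(\res_k-\res_{k-1})^2.
\end{equation*}
In this section $q=1$. We have $|B_0|<1$ if and only if some root lies in the open unit disc. In that case, define
\begin{equation}
\label{Star}
\rho^*=-\frac{B_0B_1}{1-B_0^2},\qquad D^*=2(1-\rho^*),\qquad \sigma_\rho^2=\frac{\varpi'\,\Xi\,\varpi}{(1-B_0^2)^2},
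\end{equation}
where
\begin{equation*}
\varpi=\begin{pmatrix}B_1(1+B_0^2)/(1-B_0^2)\\ B_0\\ -B_0^2\end{pmatrix},\qquad
\Xi=\begin{pmatrix}1-B_0^2&-B_0B_1&B_1\\-B_0B_1&1-B_0^2-B_1^2&B_2\\B_1&B_2&1-B_0^2\end{pmatrix}.
\end{equation*}

\begin{thm}
\label{ThmDW}
Let $A\in\cA_{p+1}$ depend on $n$ in any way such that $\limsup|B_0|<1$ and $\sigma_\rho^2\to s^2$. Then
\begin{equation*}
\sqrt n\,(\wh\rho_n-\rho^*)\liml\cN(0,s^2)\qquad\text{and}\qquad\sqrt n\,(\wh D_n-D^*)\liml\cN(0,4s^2).
\end{equation*}
In particular, this holds for every fixed model having at least one root in the open unit disc.
\end{thm}

\begin{rem}
For $p=1$ and $|\theta|,|\rho|<1$, we have $B_0=\theta\rho$ and $B_1=-(\theta+\rho)(1-\theta\rho)$, which gives the value $\rho^*=\theta\rho(\theta+\rho)/(1+\theta\rho)$ of \cite{BP}. If $|\rho|<1\leq|\theta|$, then $\rho^*=\rho$ and $\sigma_\rho^2=1-\rho^2$. If $|\theta|<1\leq|\rho|$, then $\rho^*=\theta$ and $\sigma_\rho^2=1-\theta^2$. This answers the question of \cite{BP} when one parameter is explosive and the other is stable.
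\end{rem}

Under $\cH_0$, we have $B_0=0$ and $\sigma_\rho^2=B_1^2=\theta_p^2/\cM^2$. This determines the range of validity of the test of \cite{P13}.

\begin{cor}
\label{CorDW}
Under $\cH_0$, for every fixed $\theta\in\dR^p$ with $\theta_p\neq0$,
\begin{equation*}
\frac{n}{4\wh\theta_{p,n}^{\,2}}(\wh D_n-2)^2\liml\frac{\chi_1^2}{\cM^2}.
\end{equation*}
The limit is therefore $\chi^2_1$ if and only if no root is explosive.
\end{cor}

\begin{proof}
Theorem \ref{ThmDW} and Corollary \ref{CorDW} are proved in Appendix C.
\end{proof}

\section{ON THE SIZE AND THE POWER OF THE H-TEST}

A test valid for all $\theta$ must compensate for the factor $\cM^2$. It must also account for end effects, which are not negligible when $\theta_p$ is small. Let $\wt D_n=\wh D_n+(\res_0^{\,2}+\res_n^{\,2})/J_n$ and
\begin{equation}
\label{Stats}
\wh T_n=\frac{\det S_n}{\det S_{n-1}}\;\frac{n}{4\wh\theta_{p,n}^{\,2}}(\wt D_n-2)^2,\qquad
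\wh H_n^2=\frac{n\,\wh\rho_n^{\,2}}{1-J_n\,e'S_n^{-1}e}.
\end{equation}
The first statistic corrects that of \cite{P13}. The second is the square of Durbin's, with $S_n$ in place of $S_{n-1}$. After this change, the asymptotic equivalence of Appendix D of \cite{P13} becomes an identity.

\begin{lem}
\label{LemId}
Whenever $S_{n-1}$ is invertible and $J_n>0$,
\begin{gather*}
1-J_n\,e'S_n^{-1}e=\wh\theta_{p,n}^{\,2}\,\frac{\det S_{n-1}}{\det S_n},\\
\frac{J_n}{2}(2-\wt D_n)=\sum_{k=1}^n\res_k\res_{k-1}=-\wh\theta_{p,n}\sum_{k=1}^n\res_kX_{k-p-1}.
\end{gather*}
\end{lem}

Thus $\wh\theta_{p,n}^{\,2}$ cancels in both statistics of \eqref{Stats}, and we use the simplified expressions if $\wh\theta_{p,n}=0$.

\begin{rem}
The denominator of $\wh H_n^2$ is never negative. That of the original statistic can be, even asymptotically. For $p=1$, $\theta=\rho=0$ and Gaussian innovations, $n(1-J_n/S_{n-1})=n\wh\theta_n^{\,2}-nX_n^2/S_{n-1}$ converges in law to the difference of two independent $\chi^2_1$ variables. The original statistic is then undefined with probability tending to $1/2$.
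\end{rem}

For any $q\geq1$, let $J_n^{(q)}$ be the analogue of $J_n$ for a fit of order $p+q$, and let
\begin{equation*}
\wh G_n=n\,\big(J_n-J_n^{(q)}\big)/J_n.
\end{equation*}
When $\wh\theta_{p,n}\neq0$, adding $q$ lagged residuals to the $p$ regressors produces the same space as adding $q$ further lags. Hence $\wh G_n$ is the Breusch-Godfrey statistic. Finally, for $1\leq R\leq\infty$, let $\cA_{p+1}(R)$ be the set of $A\in\cA_{p+1}$ with at least one root of modulus at most $R$. It contains every model \eqref{Mod} with $q=1$, $\theta\in\dR^p$ and $|\rho|\leq R$. Our main result is the following.

\begin{thm}
\label{ThmMain}
For all $p,q\geq1$ and $t>0$,
\begin{equation}
\label{Main}
\lim_{n\to\infty}\ \sup_{A\in\cA_{p+q}}\Big|\dP_A\big(\wh G_n>t\big)-\dP\big(\chi_q^2(n\delta(A))>t\big)\Big|=0.
\end{equation}
When $q=1$, the same holds for $\wh T_n$ and for $\wh H_n^2$, the supremum being taken over $\cA_{p+1}(R)$ for any finite $R$.
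\end{thm}

Observe that $\delta(A)=0$ if and only if at least $q$ roots vanish, that is, if and only if $\cH_0$ holds. For $q=1$,
\begin{equation*}
\delta(A)=\prod_{j=1}^{p+1}\min(1,|z_j|^2)=\frac{\theta_p^2\rho^2}{\cM^2}.
\end{equation*}
Given $0<\alpha<1$, we reject $\cH_0$ when the statistic exceeds the $(1-\alpha)$-quantile $t_\alpha$ of $\chi^2_q$. By Theorem \ref{ThmMain}, the rejection probability under $\cH_0$ tends to $\alpha$ uniformly in $\theta\in\dR^p$. Along a sequence of alternatives, it tends to one if and only if $n\delta(A)\to\infty$. In particular, no exceptional set of alternatives has to be removed.

The approximation can be quantified when $V_1$ is sub-Gaussian, meaning that $\dE[\exp(tV_1)]\leq\exp(\tau^2t^2/2)$ for some $\tau>0$ and all real $t$. No density is required.

\begin{thm}
\label{ThmRate}
Assume that $V_1$ is sub-Gaussian and that $q=1$. There is a constant $C$, depending only on $p$, $X_0$ and the law of $V_1$, such that for all $n\geq3$,
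\begin{equation*}
\sup_{A\in\cA_{p+1}}\ \sup_{0\leq t\leq(\log n)^5}\Big|\dP_A\big(\wh G_n>t\big)-\dP\big(\chi_1^2(n\delta(A))>t\big)\Big|\leq C\,\frac{(\log n)^{8p+18}}{\sqrt n}.
\end{equation*}
The same holds for $\wh T_n$ and $\wh H_n^2$ over $\cA_{p+1}(R)$, with $C$ also depending on $R<\infty$. Under $\cH_0$, the bound holds for all $t\geq0$.
\end{thm}

\begin{proof}
See Appendix A for Lemma \ref{LemId}, and Appendix D for Theorems \ref{ThmMain} and \ref{ThmRate}.
\end{proof}

\section{ON THE OPTIMALITY OF THE PROCEDURE}

Unit and explosive roots are estimated faster than stable ones, so one might hope that another test could use them to gain power. The next result rules this out. Let $v_\alpha$ be the $(1-\alpha)$-quantile of $\cN(0,1)$.

\begin{thm}
\label{ThmOpt}
Assume that $V_1$ is Gaussian. Let $\psi_n$ be tests based on $X_0,\dots,X_n$ such that $\limsup_n\sup_{A\in\cA_p}\dE_A[\psi_n]\leq\alpha$.
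\begin{enumerate}
\item[(i)] Along any sequence in $\cA_{p+q}$ with $\sqrt{n\delta(A)}\to h<\infty$,
\begin{equation*}
\limsup_{n\to\infty}\dE_A[\psi_n]\leq\dP(\cN(h,1)>v_\alpha)<1.
\end{equation*}
\item[(ii)] Let $q=1$ and $1\leq R\leq\infty$. If moreover $\liminf_n\inf_{A\in\cA_{p+1}(R)}\dE_A[\psi_n]\geq\alpha$, then
\begin{equation*}
\limsup_{n\to\infty}\ \sup_{A\in\cA_{p+1}(R)}\Big(\dE_A[\psi_n]-\dP_A(\wh G_n>t_\alpha)\Big)\leq0.
\end{equation*}
For finite $R$, one may replace $\wh G_n$ by $\wh T_n$ or $\wh H_n^2$.
\end{enumerate}
\end{thm}

\begin{rem}
By \textnormal{(i)}, the condition $n\delta(A)\to\infty$ is necessary for the consistency of any test of uniform level $\alpha$. By Theorem \ref{ThmMain}, our tests belong to the class considered in \textnormal{(ii)}.
\end{rem}

\begin{proof}
Theorem \ref{ThmOpt} is proved in Appendix D.
\end{proof}

\section{CONCLUSION}

The corrected \textit{h-test} can be applied without any prior knowledge of the autoregressive coefficients, and the single number $n\delta(A)$ determines its asymptotic power. Some questions remain. Our statements are in distribution and in probability, so they do not extend the almost sure results of \cite{P13}. We have kept the initialization of that paper, and we have not included deterministic regressors. When no root is stable, Theorem \ref{ThmMain} applies, but we do not identify the limit of $\wh D_n$. Lastly, we have not tried to minimize the power of the logarithm in Theorem \ref{ThmRate}, and we do not know whether it can be removed.

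%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix A}
\begin{center}{\small ON SOME ALGEBRAIC IDENTITIES}\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

\subsection*{A.1. Notation}
We identify a sequence $(W_k)_{k\geq0}$ with the formal series $\sum_kW_kx^k$, and a rational function with its Taylor series at $0$. Multiplication by $x$ is the lag, and $X=V/A$. We write
\begin{equation*}
\ip{U}{W}_k=\sum_{i=0}^kU_iW_i,\qquad \|W\|_k^2=\ip WW_k,
\end{equation*}
and we omit the index when $k=n$. The norms and the inner product of full coefficient sequences are $|g|_1$, $|g|_2$ and $(g,h)$. We often use $\|gW\|_k\leq|g|_1\|W\|_k$ and $\|xW\|_k=\|W\|_{k-1}$. Let $E_r\subset\dR^{n+1}$ be spanned by $xX,\dots,x^rX$ truncated at time $n$, and let $\Pi_r$ be the orthogonal projection on $E_r$. Then $\res=X-\Pi_pX$.

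Let $F=\prod_{j\in I}(1-z_jx)$ be a real factor of $A$ with $r=|I|$ roots, zero roots included. Put
\begin{equation*}
\wt F(x)=\prod_{j\in I}(x-z_j),\qquad K_F=\{P/F:\ P\in\dR[x],\ \deg P<r\}.
\end{equation*}
The operator $Tg=(g-g(0))/x$ maps $K_F$ into itself. For $g=P/F\in K_F$, let
\begin{equation*}
g^\sharp(x)=x^{-1}g(1/x)=x^{r-1}P(1/x)/\wt F(x).
\end{equation*}
If two factors have no common root, the partial fraction decomposition of $g^\sharp$ gives $K_{F_1F_2}=K_{F_1}\oplus K_{F_2}$. Finally, $E_d=\{xgV:g\in K_A\}$, and we set
\begin{equation*}
[g]=\|xgV\|=\|gV\|_{n-1},\qquad \nu=\|V\|^2.
\end{equation*}

\subsection*{A.2. Proof of Lemma \ref{LemId}}
Identities of this kind are familiar from least squares lattice filters \cite{LMF}. Let $\wh C$ be the companion matrix of $\wh\theta_n$, so that $\Phi_k=\wh C\Phi_{k-1}+\res_ke$ for $0\leq k\leq n$. The normal equations give $S_n-J_nee'=\wh CS_{n-1}\wh C'$, and taking determinants yields the first identity. Expanding the squares in $\wh D_n$ gives $J_n(2-\wt D_n)=2\ip{\res}{x\res}$. Lastly, $x\res+\wh\theta_{p,n}x^{p+1}X$ belongs to $E_p$, which is orthogonal to $\res$. \qed

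\subsection*{A.3. The link between the three statistics}
Let $q=1$, assume that $\dim E_{p+1}=p+1$, and define
\begin{equation*}
\Lambda_k=\min\{\|PX\|_k^2:\ P\text{ monic of degree }p\}.
\end{equation*}
Then $\Lambda_{n-1}>0$ is the squared distance from $x^{p+1}X$ to $E_p$, so that $J_n-J_n^{(1)}=\ip{\res}{x^{p+1}X}^2/\Lambda_{n-1}$. The Gram determinant of $X,\dots,x^pX$ equals both $J_n\det S_{n-1}$ and $\Lambda_n\det S_n$. Lemma \ref{LemId} now gives
\begin{equation}
\label{Link}
\wh T_n=\frac{\Lambda_{n-1}}{\Lambda_n}\,\wh G_n,\qquad \wh H_n^2=\Big(1-\frac{\res_n^{\,2}}{J_n}\Big)^{-2}\wh T_n.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix B}
\begin{center}{\small A UNIFORM APPROXIMATION IN THE REGRESSION SPACE}\end{center}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}

\subsection*{B.1. Preliminary estimates}
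By scale invariance we take $\sigma=1$. Put $L=\log n$ and $n_0=\lfloor n/2\rfloor$. Throughout, $n$ is large. The constants $c,C>0$, those implied by $O(\cdot)$ and the threshold on $n$ depend only on $d$, $V_0$ and the law of $V_1$ (and on $R$ where it appears), and \textit{never on $A$}.

An event holds \textit{with high probability} (w.h.p.) if its complement has probability at most $\epsilon_n\to0$, uniformly in all deterministic parameters, where moreover $\epsilon_n=O(n^{-1/2})$ if $V_1$ is sub-Gaussian. We only intersect a bounded number of such events.

\begin{lem}
\label{LemV}
Let $(c_k)$ and $(G_{kl})$ be deterministic, with indices in $\{0,\dots,n\}$, and let $\|G\|_{\mathrm F}$ be the Frobenius norm. Then, w.h.p.,
\begin{gather}
\label{V1}
\Big|\sum_kc_kV_k\Big|\leq L|c|_2,\quad\Big|\sum_kc_kV_k^2\Big|\leq L^2|c|_1,\quad\Big|\sum_{k\neq l}G_{kl}V_kV_l\Big|\leq L^2\|G\|_{\mathrm F},\\
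\label{V2}
\nu\leq2n,\qquad\|PV\|_{n_0}^2\geq\frac n3|P|_2^2\quad\text{for all $P$ of degree at most $d$},\\
\label{V3}
\max_{k\leq n}\ \sup_{|\zeta|=1}\Big|\sum_{i=0}^kV_i\zeta^i\Big|\leq\sqrt n\,L.
\end{gather}
\end{lem}

\begin{proof}
The inequalities of Chebyshev and Markov give \eqref{V1}. In the sub-Gaussian case, use instead Hoeffding's inequality, the resulting bound $\max_k|V_k|\leq L$, and the Hanson-Wright inequality \cite{RV}, by which the off-diagonal form exceeds $t\|G\|_{\mathrm F}$ with probability at most $C\exp(-ct)$.

By the law of large numbers, or Bernstein's inequality in the sub-Gaussian case, we have w.h.p. $\nu\leq2n$ and $\|x^iV\|_{n_0}^2\geq2n/5$ for $i\leq d$. By \eqref{V1}, $\ip{x^iV}{x^jV}_{n_0}=O(L^2\sqrt n)$ for $i\neq j$. This proves \eqref{V2}.

For \eqref{V3} we follow Salem and Zygmund \cite{SZ}. When $\nu\leq2n$, the polynomials have derivatives bounded by $2n^2$ on the circle. Restricting $\zeta$ to the roots of unity of order dividing $n^2$ therefore changes the maximum by $O(1)$, and leaves $O(n^3)$ sums. In the sub-Gaussian case, apply Hoeffding's inequality to each of them. In general, symmetrize and condition on the absolute values of the symmetrized variables. The maximal inequality for Rademacher sums bounds the expected maximum by $C\sqrt{nL}$, and Markov's inequality concludes.
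\end{proof}

As in \cite{LW83} and \cite{CW}, we treat the different types of roots separately, but our boundaries depend on $n$ and $A$. By the pigeonhole principle, there is $\lambda\in\{L^{1+8i}:0\leq i\leq d\}$ such that none of the $d$ numbers $n\big|\log|z_j|\big|$ lies in $(\lambda,\lambda L^8)$. Set
\begin{equation*}
\varrho=\exp(-\lambda L^8/n),\qquad\mu=\lambda L,\qquad m=\lfloor n/(\mu L)\rfloor,\qquad\omega=L^{4d+5},
\end{equation*}
and note that $\sqrt\mu\,L^3\leq\omega/L$. We factor $A=A_sA_uA_e$ according to whether
\begin{equation*}
|z_j|\leq\varrho,\qquad\big|\log|z_j|\big|\leq\lambda/n,\qquad\text{or}\qquad|z_j|\geq1/\varrho.
\end{equation*}
Accordingly, $K_A=K_s\oplus K_u\oplus K_e$, where some summands may be trivial. If $f=\prod_j(1-w_jx)^{-1}$ has at most $d$ factors and all $|w_j|\leq\varrho$, then, since $\varrho^m\leq\exp(-L^6/2)$,
\begin{equation}
\label{Tail}
|f|_1\leq(1-\varrho)^{-d}\leq n^d,\qquad\sum_{i\geq m/2}|f_i|\leq\varrho^{m/4}(1-\sqrt\varrho)^{-d}\leq n^{-4}.
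\end{equation}

\subsection*{B.2. The stable roots}
Let $b=\wt A_s/A_s$. This is a Blaschke product with real coefficients, so multiplication by $b$ is an isometry of $\ell^2$. Each Blaschke factor has $\ell^1$ norm at most $3$, and $\sum_iib_i^2$ is the winding number of $b$ on the unit circle. Hence
\begin{equation}
\label{Blab}
|b|_1\leq3^d,\qquad\sum_iib_i^2\leq d.
\end{equation}
The additional factors in $B$ satisfy $1-|z_j|\leq\lambda/n$. Thus, with a sign independent of $j$,
\begin{equation}
\label{Bb}
B_j=\pm b_j+O(\lambda/n)\max_{i\leq j}|b_i|\qquad(0\leq j\leq d).
\end{equation}
For $0\leq j<d$, let $u_j=T^{j+1}b\in K_s$ and $U_j=xu_jV\in E_d$. Then $|u_j|_1\leq3^d$ and, by the isometry,
\begin{equation}
\label{Gam}
\Gamma_{ij}:=(u_i,u_j)=\mathbf 1_{\{i=j\}}-\sum_{k=0}^{\min(i,j)}b_{i-k}b_{j-k}.
\end{equation}
Enumerating the roots of $A_s$, the functions
\begin{equation*}
\frac{\sqrt{1-|z_j|^2}}{1-z_jx}\prod_{i<j}\frac{x-\bar z_i}{1-z_ix}
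\end{equation*}
form the Takenaka-Malmquist orthonormal basis of the complexification of $K_s$, see \cite{GMR}. Their $\ell^1$ norms are at most $C(1-\varrho)^{-1/2}$. Also, the numerator $P=A_sg$ of $g\in K_s$ satisfies $|P|_1\leq C|g|_2$. With \eqref{Tail}, we get
\begin{equation}
\label{Ks}
|g|_1\leq C\sqrt{\frac{n}{\lambda L^8}}\,|g|_2,\qquad\sum_{i\geq m}|g_i|\leq Cn^{-4}|g|_2\qquad(g\in K_s).
\end{equation}

\begin{lem}
\label{LemS}
W.h.p., for all $g\in K_s$ and $j<d$, we have $[g]^2=\nu|g|_2^2(1+O(1/L))$ and
\begin{equation*}
|\ip{xgV}{V}|+|\ip{xgV}{U_j}-\nu\,(g,u_j)|\leq CL^2\sqrt n\,|g|_2.
\end{equation*}
\end{lem}

\begin{proof}
For deterministic $g,h\in K_s$, the matrix of the quadratic form $\ip{xgV}{xhV}$ is a product of two triangular Toeplitz matrices. Its Frobenius norm is at most $\sqrt n|g|_2|h|_1$, and its $k$-th diagonal entry is $\sum_{i<n-k}g_ih_i$. By \eqref{V1}, w.h.p.,
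\begin{equation*}
|\ip{xgV}{xhV}-\nu\,(g,h)|\leq L^2\sqrt n\,|g|_2|h|_1+L^2\sum_i(\min(i,n)+1)|g_ih_i|.
\end{equation*}
Let $g$ run through a real orthonormal basis of $K_s$. If $h$ belongs to the same basis, the right-hand side is $O(n/L)$ by \eqref{Ks}. If $h=u_j$, it is $O(L^2\sqrt n)$ by \eqref{Blab} and the Cauchy-Schwarz inequality. Finally, $\ip{xgV}{V}$ has zero diagonal and Frobenius norm at most $\sqrt n$. The lemma follows by linearity.
\end{proof}

\begin{lem}
\label{LemCLT}
Let $A$ and $h\in K_s$ be deterministic and depend on $n$, with $|h|_1$ bounded and $|h|_2\to s$. Then $n^{-1/2}\ip{V}{xhV}\liml\cN(0,s^2)$.
\end{lem}

\begin{proof}
The terms $(xhV)_kV_k$ are martingale differences. Their conditional variances add up to $[h]^2$, and $[h]^2/n\to s^2$ in probability by Lemma \ref{LemS}. Since $(xhV)_k^2\leq|h|_1\sum_i|h_i|V_{k-1-i}^2$, the variables $(xhV)_k^2V_k^2$ are uniformly integrable. Lindeberg's condition follows, and the martingale central limit theorem \cite[Corollary 3.1]{HH} applies.
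\end{proof}

\subsection*{B.3. The roots close to the unit circle}
These roots may cluster at any speed, so we do not look for a limit of the design matrix. We use a determinant identity to show that $T$ is almost an isometry for the random norm $[\cdot]$.

\begin{lem}
\label{LemU}
W.h.p., $[\cdot]$ is a norm on $K_u$ and, for all $g\in K_u$, $0\leq j\leq m$ and $0\leq i<d$,
\begin{equation*}
|\ip{xgV}{x^jV}|\leq C\sqrt\mu\,L^3[g],\qquad[g]^2-\|xgV\|_{n-m}^2\leq\frac CL[g]^2,\qquad|g_i^\sharp|\leq\frac{C\sqrt\mu}{n}[g].
\end{equation*}
\end{lem}

\begin{proof}
Let $r\geq1$ be the number of roots of $A_u$, let $W=V/A_u$, and let $\Sigma_k$ be the Gram matrix of $W,\dots,x^{r-1}W$ for $\ip\cdot\cdot_k$. Since $\|PV\|_k\leq3^d\|PW\|_k$, \eqref{V2} gives $\Sigma_k\succeq I$ for $k\geq n_0$. In particular, $[\cdot]$ is a norm. The coefficients of $1/A_u$ up to order $n$ are bounded by $(n+1)^d\exp(\lambda)$, so that $\mathrm{tr}\,\Sigma_n\leq\exp(C\lambda)\nu$. Hence $\log\det(I+\Sigma_n)\leq C\lambda$ on \eqref{V2}, and also in expectation by Jensen's inequality.

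\smallskip
\textit{Step 1: a martingale bound.} Put $\Psi_k=(W_{k-1},\dots,W_{k-r})'$, $M_k=\sum_{i=1}^k\Psi_iV_i$ and $\Theta_k=M_k'(I+\Sigma_{k-1})^{-1}M_k$. As in Lai and Wei \cite{LW82},
\begin{equation*}
\dE[\Theta_k\mid V_1,\dots,V_{k-1}]-\Theta_{k-1}\leq\Psi_k'(I+\Sigma_{k-1})^{-1}\Psi_k\leq\log\frac{\det(I+\Sigma_{k-1})}{\det(I+\Sigma_{k-2})}.
\end{equation*}
By optional stopping, $\dP(\max_{k\leq n}\Theta_k>\mu/2)\leq C/L$. In the sub-Gaussian case, Theorem 1 of \cite{APS} states that, with probability at least $1-1/n$, we have $\Theta_k\leq\tau^2(\log\det(I+\Sigma_{k-1})+2L)$ for all $k$. In both cases $\max_{k\leq n}\Theta_k\leq\mu/2$ w.h.p., and therefore
\begin{equation}
\label{U1}
|\ip{xgV}{V}_k|\leq\sqrt\mu\,\|xgV\|_k\qquad(g\in K_u,\ n_0<k\leq n).
\end{equation}
The remaining steps are deterministic. Since $gV=g(0)V+x(Tg)V$, \eqref{U1} gives
\begin{equation}
\label{U2}
\big|\ip{gV}{V}_k-g(0)\|V\|_k^2\big|\leq\sqrt\mu\,\big(\|gV\|_k+|g(0)|\sqrt{2n}\big).
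\end{equation}

\smallskip
\textit{Step 2: the growth of $\Sigma_k$.} For $\ip\cdot\cdot_k$, let $\gamma_k^-$ be the squared cosine of the angle between $V$ and $\{xgV:g\in K_u\}$, and $\gamma_k^+$ that between $V$ and $\{gV:g\in K_u\}$. By \eqref{U1}, $\gamma_k^-\leq3\mu/n$. We compute the Gram determinant of $W,\dots,x^rW$ in two ways, substituting $V=A_uW$ for the first vector or for the last one. If $\pi_u$ is the product of the moduli of the roots of $A_u$, this yields
\begin{equation*}
(1-\gamma_k^+)\det\Sigma_k=\pi_u^2\,(1-\gamma_k^-)\det\Sigma_{k-1}.
\end{equation*}
As $|\log\pi_u|\leq d\lambda/n$, it follows that
\begin{equation}
\label{U3}
-\log(1-\gamma_k^+)=\log\frac{\det\Sigma_k}{\det\Sigma_{k-1}}+O(\mu/n)\qquad(n_0<k\leq n).
\end{equation}
The sum of the right-hand side over $n_0<k\leq3n/4$ is $O(\mu)$. So $\gamma_{k^*}^+\leq C\mu/n$ for some $k^*$ in this range. At time $k^*$, \eqref{U2} gives $|g(0)|\leq C\sqrt\mu\,\|gV\|_{k^*}/n$. This bound persists at later times, because $\|gV\|_k$ is nondecreasing. Inserting it in \eqref{U2}, we obtain
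\begin{equation}
\label{U4}
|g(0)|\leq\frac{C\sqrt\mu}{n}\|gV\|_k,\qquad|\ip{gV}{V}_k|\leq C\sqrt\mu\,\|gV\|_k\qquad(3n/4\leq k\leq n).
\end{equation}
Thus $\gamma_k^+\leq C\mu/n$ for all these $k$, and $\det\Sigma_k/\det\Sigma_{k-1}\leq1+C\mu/n$ by \eqref{U3}. All eigenvalues of $\Sigma_{k-1}^{-1}\Sigma_k$ are at least one, so
\begin{equation}
\label{U5}
\|gV\|_k^2\leq(1+C\mu/n)\|gV\|_{k-1}^2\qquad(3n/4\leq k\leq n).
\end{equation}
Since $m\mu/n\leq1/L$, iterating \eqref{U5} proves the second inequality of the lemma.

\smallskip
\textit{Step 3: the operator $T$.} From \eqref{U4}, \eqref{U5} and $[Tg]=\|gV-g(0)V\|$, we get
\begin{equation}
\label{U6}
|g(0)|\leq\frac{C\sqrt\mu}{n}[g],\qquad|(gV)_n|\leq C\sqrt{\frac\mu n}\,[g],\qquad[Tg]=(1+O(\mu/n))[g].
\end{equation}
We have $g(x)=((I-xT)^{-1}g)(0)$ as rational functions, so that $g_i^\sharp=-(T^{-i-1}g)(0)$. The third inequality of the lemma follows from \eqref{U6}.

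For the first one, let $\wh c_i=\ip{V}{x^iV}$. For $j\geq1$,
\begin{equation*}
\ip{xgV}{x^jV}=\ip{gV}{x^{j-1}V}_{n-1}=\ip{x(Tg)V}{x^{j-1}V}+g(0)\,\wh c_{j-1}-(gV)_nV_{n-j+1}.
\end{equation*}
By iteration,
\begin{equation}
\label{U7}
\ip{xgV}{x^jV}=\ip{x(T^jg)V}{V}+(f_1(T)g)(0)-\big((f_2(T)g)V\big)_n,
\end{equation}
where $f_1(\zeta)=\sum_{i<j}\wh c_{j-1-i}\zeta^i$ and $f_2(\zeta)=\sum_{i<j}V_{n-j+1+i}\zeta^i$. On the unit circle, $|f_2|\leq2\sqrt nL$ by \eqref{V3}. The $\wh c_i$ are the Fourier coefficients of $|\sum_{k\leq n}V_k\zeta^k|^2$, which is at most $nL^2$. Dirichlet kernels of length at most $n$ have integral norm $O(L)$, so $|f_1|\leq CnL^3$ on the circle.

The inequality of von Neumann \cite{vN} states that $\|f(T)\|\leq\sup_{|\zeta|\leq t}|f(\zeta)|$ for any polynomial $f$ and any Hilbert space operator with $\|T\|\leq t$. Take $t=1+C\mu/n$. If $\deg f\leq m$, the maximum principle bounds this supremum by $t^m\sup_{|\zeta|=1}|f|$, and $t^m\leq C$. By \eqref{U1} and \eqref{U6}, each term of \eqref{U7} is then at most $C\sqrt\mu L^3[g]$ in absolute value.
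\end{proof}

\subsection*{B.4. The explosive roots}
For a fixed explosive root $z$, the classical argument rests on the fact that $\sum_kV_kz^{-k}$ does not vanish \cite{Anderson,LW83}. We need a quantitative version that allows the roots to merge or to tend to infinity.

\begin{lem}
\label{LemE}
Let $F$ be a real factor of $A_e$ with roots $1/w_1,\dots,1/w_r$. Put $a(x)=\prod_j(x-w_j)$ and $w=\max_j|w_j|$, and let $h$ be a deterministic summable series. W.h.p., for all $g=P/a\in K_F$ and $0\leq i<d$,
\begin{gather}
\label{E1}
|P|_1\leq w^{n/3}[g],\\
\label{E2}
|\ip{xgV}{hV}|\leq CL|h|_1[g],\qquad\|xgV\|_{n-m}\leq[g]/n,\qquad|g_i^\sharp|\leq[g]/n.
\end{gather}
\end{lem}

\begin{proof}
Note that $w^n\leq\exp(-L^9)$. Let $v(x)=\sum_{k<n}V_kx^k$ and $\eta_j=|w_j|^{n/(2d)}$. The Kolmogorov-Rogozin inequality \cite{Rog} states that, for independent real variables $\xi_k$,
\begin{equation*}
\mathcal Q\Big(\sum_k\xi_k,t\Big)\leq C\Big(\sum_k\big(1-\mathcal Q(\xi_k,t)\big)\Big)^{-1/2},\qquad\mathcal Q(\xi,t)=\sup_y\dP(y\leq\xi\leq y+t).
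\end{equation*}
For $1\leq k\leq n/(4d)$ we have $|w_j^k|\geq\sqrt{\eta_j}$. So either the real parts or the imaginary parts of at least half of these powers have absolute value at least $\sqrt{\eta_j}/2$. Now $n^3\sqrt{\eta_j}\to0$ uniformly, and $\mathcal Q(V_1,t)<1$ for small $t$. Hence $\dP(|v(w_j)|\leq n^3\eta_j)\leq Cn^{-1/2}$. We exclude these events and assume \eqref{V2}. On the disc $|x-w_j|\leq\eta_j$, we have $|x|\leq(1+1/n)|w_j|\leq1$ and $|v'|\leq2n^2$. On that disc, therefore, $|v|\geq\eta_j$ and $|x|^n\leq3|w_j|^n$.

Let $W$ be the polynomial obtained by truncating $gV$ at degree $n-1$. Then $aW-Pv=x^nN$ for a polynomial $N$ with $|N|_1\leq C\sqrt n[g]+2n|P|_1$. Around each distinct $w_j$, choose a circle of radius less than $\eta_j$ that stays at distance at least $\eta_j/(4d)$ from all zeros of $a$. This is possible since the forbidden radii have measure at most $\eta_j/2$. Let $\mathcal O$ be the union of the corresponding discs. On its closure $P=(aW-x^nN)/v$, so Hermite's interpolation formula gives
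\begin{equation*}
P(y)=-\frac1{2\pi\mathrm i}\oint_{\partial\mathcal O}\frac{x^nN(x)}{v(x)a(x)}\;\frac{a(x)-a(y)}{x-y}\,\mathrm dx.
\end{equation*}
The boundary $\partial\mathcal O$ consists of arcs of these circles, and $|a|\geq c\,\eta_j^d$ on the $j$-th one. Thus
\begin{equation*}
|P|_1\leq C|N|_1\sum_j|w_j|^n\eta_j^{-d}\leq Cw^{n/2}\big(\sqrt n[g]+n|P|_1\big),
\end{equation*}
which proves \eqref{E1}. The last bound in \eqref{E2} follows, since $g^\sharp=x^{r-1}P(1/x)/\prod_j(1-w_jx)$.

Next, divide $Pv=aQ+P_0$ with $\deg P_0<r$. On the unit circle, $P_0/a$ has only negative frequencies. Hence $|Q|_2\leq(1-\varrho)^{-d}|Pv|_2\leq[g]/n$. It follows that $xgV$ lies within distance $[g]/n$ of the \textit{deterministic} space $xK_F$, truncated at time $n$. The inner product of $hV$ with a unit vector of that space is a linear form in $V$ whose coefficients have $\ell^2$ norm at most $|h|_1$. Applying \eqref{V1} to an orthonormal basis, and using $\|hV\|\leq\sqrt{2n}|h|_1$, we get the first bound in \eqref{E2}.

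Finally, divide $x^m=aQ_1+P_1$ with $\deg P_1<r$. Expanding $1/a$ at infinity and using \eqref{Tail}, we find $|Q_1|_1\leq n^d$ and $|P_1|_1\leq2^dn^{-4}$. Since $x^mg=Q_1P+P_1g$,
\begin{equation*}
\|xgV\|_{n-m}=\|x^mgV\|_{n-1}\leq n^d\sqrt{2n}\,|P|_1+2^dn^{-4}[g]\leq[g]/n.\qedhere
\end{equation*}
\end{proof}

\subsection*{B.5. The approximation}
For $g\in K_A$ and $0\leq j<d$, let $\varphi_j(g)$ be the $j$-th Taylor coefficient of $bg^\sharp$. If $g=P/A$, then
\begin{equation}
\label{Phi}
bg^\sharp=\frac{x^{d-1}P(1/x)}{A_s\wt A_u\wt A_e}.
\end{equation}
The value $\kappa$ of the denominator at $0$ satisfies $|\kappa|=\cM(1+O(\lambda/n))$, and in particular $\kappa\neq0$. Consequently,
\begin{equation}
\label{Ker}
\varphi_0(g)=\dots=\varphi_{q-1}(g)=0\quad\Longleftrightarrow\quad\deg P<p.
\end{equation}
For $g\in K_s$, the function $bg^\sharp$ has no pole in the closed unit disc. Its Taylor coefficients are then Fourier coefficients, which gives $\varphi_j(g)=\sum_ig_ib_{i+j+1}=(g,u_j)$. Moreover, $X=V+xg_*V$ with $g_*=(1-A)/(xA)\in K_A$. Since $g_*^\sharp=x^d/\wt A-1$, we have
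\begin{equation}
\label{Gstar}
\varphi_j(g_*)=-b_j\qquad(0\leq j<d).
\end{equation}

\begin{lem}
\label{LemKey}
W.h.p., $\dim E_d=d$ and, for all $g\in K_A$ and $j<d$,
\begin{equation*}
|\ip{xgV}{V}|\leq\omega[g],\qquad|\nu\varphi_j(g)-\ip{xgV}{U_j}|\leq\omega[g].
\end{equation*}
\end{lem}

\begin{proof}
We use Lemma \ref{LemE} with $F=A_e$, and with $h$ equal to $1$, to $xu_j$, and to $x$ times each element of an orthonormal basis of $K_s$. By Lemma \ref{LemU} and the tail bound in \eqref{Ks}, we also have $|\ip{xgV}{xhV}|\leq C\sqrt\mu L^3|h|_1[g]$ for $g\in K_u$ and $h\in K_s$. On $K_u$ and on $K_e$, the bounds on $g_i^\sharp$ give $\nu|\varphi_j(g)|\leq C\sqrt\mu\,[g]$. Together with Lemma \ref{LemS}, this shows that on each of $K_s$, $K_u$ and $K_e$, $[\cdot]$ is a norm and both inequalities hold with $C\omega/L$ in place of $\omega$.

It remains to see that the three spaces are almost orthogonal. For $h\in K_s$ and $g\in K_u\cup K_e$, the preceding bounds, \eqref{Ks} and Lemma \ref{LemS} give
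\begin{equation*}
|\ip{xgV}{xhV}|\leq C\sqrt\mu\,L^3(\lambda L^8)^{-1/2}[g][h]=CL^{-1/2}[g][h].
\end{equation*}
For $h\in K_u$ and $g\in K_e$, split the inner product at time $n-m$. The middle inequalities of Lemma \ref{LemU} and of \eqref{E2} give the same bound. Hence $[g_s+g_u+g_e]^2\geq\frac12([g_s]^2+[g_u]^2+[g_e]^2)$, and the lemma follows.
\end{proof}

We now translate this into least squares terms. Let $Y_j\in E_d$ be defined by $\ip{xgV}{Y_j}=\nu\varphi_j(g)$ for all $g\in K_A$. Lemma \ref{LemKey} says that $\|\Pi_dV\|\leq\omega$ and $\|Y_j-U_j\|\leq\omega$. Put
\begin{equation*}
y_j=\ip X{Y_j}/\nu,\qquad Z_j=\ip V{U_j}/\nu,\qquad\Omega_{ij}=\ip{Y_i}{Y_j}/\nu.
\end{equation*}
By \eqref{Gstar} and Lemma \ref{LemS}, w.h.p.,
\begin{equation}
\label{y}
y_j=-b_j+Z_j+O(\omega^2/n),\qquad Z_j=O(L^2/\sqrt n).
\end{equation}
Expanding $\ip{Y_i-U_i}{Y_j-U_j}$ and using $\ip{U_i}{Y_j}=\nu\Gamma_{ij}$, we also get
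\begin{equation}
\label{Om}
\Omega_{ij}=2\Gamma_{ij}-\ip{U_i}{U_j}/\nu+O(\omega^2/n)=\Gamma_{ij}+O(L^2/\sqrt n).
\end{equation}
By \eqref{Ker}, $Y_0,\dots,Y_{q-1}$ form a basis of the orthogonal complement of $E_p$ in $E_d$. From now on, $y$, $Z$, $\beta=(b_j)$, $\Omega$ and $\Gamma$ denote the vectors and matrices with indices in $\{0,\dots,q-1\}$. Then
\begin{equation}
\label{Xi}
\xi_n:=J_n-J_n^{(q)}=\|(\Pi_d-\Pi_p)X\|^2=\nu\,y'\Omega^{-1}y,
\end{equation}
and
\begin{equation}
\label{Res}
\res=V-\Pi_dV+(\Pi_d-\Pi_p)X,\qquad J_n=\nu-\|\Pi_dV\|^2+\xi_n.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix C}
\begin{center}{\small PROOFS OF THE DURBIN-WATSON RESULTS}\end{center}
\setcounter{section}{3}\setcounter{equation}{0}\setcounter{lem}{0}

\subsection*{C.1. Proof of Theorem \ref{ThmDW}}
Here $q=1$, and $\Gamma_{00}=1-b_0^2$ stays away from zero by \eqref{Bb}. We write $\simeq$ for equality up to $o_{\dP}(n^{-1/2})$. We have $(\Pi_d-\Pi_p)X=(y_0/\Omega_{00})Y_0$. By \eqref{Phi},
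\begin{equation}
\label{Top}
\ip{x^{p+1}X}{Y_0}=\nu/\kappa,\qquad\ip{\Pi_pX}{Y_1}=\nu\,\wh\theta_{p,n}/\kappa.
\end{equation}
Hence $\ip{\res}{x^{p+1}X}=\nu y_0/(\kappa\Omega_{00})$ and $\wh\theta_{p,n}=\kappa(y_1-y_0\Omega_{01}/\Omega_{00})$. In Lemma \ref{LemId}, the possibly unbounded factor $\kappa$ cancels:
\begin{equation}
\label{rn}
r_n:=\frac{\ip{\res}{x\res}}{J_n}=-\frac{\nu}{J_n\Omega_{00}}\;y_0\Big(y_1-y_0\frac{\Omega_{01}}{\Omega_{00}}\Big).
\end{equation}
By \eqref{Res} and $\|Y_0-U_0\|\leq\omega$, we have $\res_n=O_{\dP}(\omega)$, while $\res_0=V_0$ and $J_n\geq cn$ w.h.p. Therefore $\wh\rho_n\simeq r_n$ and $\wh D_n\simeq2(1-r_n)$.

We next expand $\Omega_{00}$ and $\Omega_{01}$. Let $v=\sum_{k\leq n}V_kx^k$. By \eqref{Blab}, $\dE\sum_{k\geq n}(bv)_k^2\leq C$. Since multiplication by $b$ is an isometry,
\begin{equation*}
\|bV\|^2=\nu+O_{\dP}(1),\qquad\ip{bV}{xbV}=\ip V{xV}+O_{\dP}(1).
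\end{equation*}
Now $bV=b_0V+U_0$ and $U_0=x(b_1V+U_1)$, so that
\begin{equation*}
\ip{bV}{xbV}=b_0\ip V{xbV}+\ip{b_1V+U_1}{b_0V+U_0}+O_{\dP}(1).
\end{equation*}
Let $u_*=1-b_0b$, which belongs to $K_s$ because the leading terms cancel in $A_s-b_0\wt A_s$. With $Z_*=\ip V{xu_*V}/\nu=O_{\dP}(n^{-1/2})$, the last two displays give
\begin{equation*}
\|U_0\|^2/\nu\simeq1-b_0^2-2b_0Z_0,\qquad\ip{U_0}{U_1}/\nu\simeq Z_*-b_0b_1-b_1Z_0-b_0Z_1.
\end{equation*}
It follows from \eqref{y} and \eqref{Om} that $\Omega_{00}\simeq1-y_0^2$ and $\Omega_{01}\simeq-y_0y_1-Z_*$. Then $J_n\Omega_{00}/\nu\simeq1$ by \eqref{Xi} and \eqref{Res}. Substituting in \eqref{rn} and linearizing, we find
\begin{equation*}
r_n\simeq-\frac{y_0(y_1+y_0Z_*)}{1-y_0^2}\simeq-\frac{b_0b_1}{1-b_0^2}+\frac{\ip V{xhV}}{\nu},
\end{equation*}
where
\begin{equation*}
h=\frac1{1-b_0^2}\Big(\frac{b_1(1+b_0^2)}{1-b_0^2}\,u_0+b_0u_1-b_0^2u_*\Big).
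\end{equation*}
We have $(b,u_j)=0$, hence $(u_*,u_j)=b_{j+1}$, and also $|u_*|_2^2=1-b_0^2$. With \eqref{Gam}, the Gram matrix of $u_0,u_1,u_*$ is thus $\Xi$ with $b$ in place of $B$. The expressions \eqref{Star} are smooth on $\{|B_0|<1\}$ and unchanged when $B$ is replaced by $-B$. So \eqref{Bb} gives $-b_0b_1/(1-b_0^2)=\rho^*+O(\lambda/n)$ and $|h|_2^2\to s^2$. As $|h|_1$ is bounded and $\nu/n\to1$, Lemma \ref{LemCLT} completes the proof. \qed

\subsection*{C.2. Proof of Corollary \ref{CorDW}}
Let $P=\sum_{j}(\wh\theta_{j,n}-\theta_j)x^j$. Under $\cH_0$, $PX=\Pi_pV$. By \eqref{V2}, w.h.p., $\sqrt{n/3}\,|P|_2\leq\|PV\|\leq|A|_1\|PX\|\leq|A|_1\omega$. Thus $\wh\theta_n\to\theta$ in probability, and we apply Theorem \ref{ThmDW} with $\sigma_\rho^2=\theta_p^2/\cM^2$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix D}
\begin{center}{\small PROOFS OF THE TESTING RESULTS}\end{center}
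\setcounter{section}{4}\setcounter{equation}{0}\setcounter{lem}{0}

\subsection*{D.1. A preliminary lemma}
The next bound is only needed for $\wh T_n$ and $\wh H_n^2$, far from $\cH_0$.

\begin{lem}
\label{LemLam}
Let $q=1$ and $R<\infty$. For $A\in\cA_{p+1}(R)$, we have $\Lambda_n\leq C\Lambda_{n-1}$ w.h.p.
\end{lem}

\begin{proof}
W.h.p., $|V_k|\leq L$ for $n-2d\leq k\leq n$. Let $F$ be a factor of $A$ whose roots have modulus at most $t$, and let $g=P/F\in K_F$. For $n-d\leq k\leq n$, \eqref{V2} gives $|(PV)_k|\leq L|P|_1\leq\|PV\|_{n_0}\leq|F|_1\|gV\|_{n_0}$. The recursion $F\cdot gV=PV$ then yields $|(gV)_k|\leq2|F|_1\|gV\|_{k-1}$, whence
\begin{equation}
\label{Grow}
\|gV\|_n\leq C(t)\|gV\|_{n-1-d},\qquad C(t)=\big(1+2(1+t)^d\big)^{d+1}.
\end{equation}
Set $R_0=R$, and choose successively $R_{i+1}\geq(2R_i)^3$ such that $(1+1/R_{i+1})^d-1\leq1/(2C(R_i))$. For some $i\leq d$, no root has its modulus in $(R_i,R_{i+1})$. Let $F$ collect the roots of modulus at most $R_i$, and let $a=\prod(x-1/z_j)$ over the $r$ others. By assumption $r<d$, and by construction $|a-x^r|_1\leq1/(2C(R_i))$.

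Decompose $g\in K_A$ as $g_1+P/a$, with $g_1\in K_F$ and $\deg P<r$. By \eqref{E1}, $|P|_1\leq(2R_i)^{-n}([g]+[g_1])$. By \eqref{Grow},
\begin{equation*}
\frac{\|g_1V\|_n}{2C(R_i)}\leq\|ag_1V\|_{n-1}=\|agV-PV\|_{n-1}\leq2[g]+\sqrt{2n}\,|P|_1.
\end{equation*}
Hence $\|g_1V\|_n\leq C[g]$ and $|P|_1\leq C(2R_i)^{-n}[g]$.

Let $\ell(g)$ be the coefficient of $x^{d-1}$ in the polynomial $Fag$, and let $\ell_k=\sup_{g\in K_A\setminus\{0\}}|\ell(g)|/\|gV\|_k$. As $Fa$ is proportional to $A$, we have $\Lambda_n/\Lambda_{n-1}=\ell_{n-1}^2/\ell_n^2$. The preceding bounds give $\ell_{n-1}\leq C\ell_n+C(2R_i)^{-n}$. Finally, $g=x^{d-r-1}/F$ satisfies $\ell(g)=1$ and $\|gV\|_n\leq(n+1)^{d+1}R_i^n\sqrt{2n}\leq(2R_i)^n$. So $\ell_n\geq(2R_i)^{-n}$, and $\ell_{n-1}\leq C\ell_n$.
\end{proof}

\subsection*{D.2. Proof of Theorem \ref{ThmMain}}
By \eqref{Bb}, $\delta(A)=|\beta|_2^2(1+O(\lambda/n))$. We distinguish two cases.

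\smallskip
\textit{Distant alternatives: $n|\beta|_2^2>L^6$.} Choose $j<q$ maximizing $|b_j|$. By \eqref{y} and \eqref{Om}, w.h.p., $\xi_n\geq\ip X{Y_j}^2/\|Y_j\|^2\geq cn|\beta|_2^2$. Then \eqref{Res} gives
\begin{equation}
\label{Far}
\wh G_n\geq\frac{n\xi_n}{2n+\xi_n}\geq cL^6.
\end{equation}
By \eqref{Link} and Lemma \ref{LemLam}, the bound $cL^6$ also holds for $\wh T_n$ and $\wh H_n^2$ on $\cA_{p+1}(R)$. In addition, $\dP(\chi_q^2(n\delta(A))\leq L^5)\leq1/n$.

\smallskip
\textit{The null hypothesis and close alternatives: $n|\beta|_2^2\leq L^6$.} By \eqref{Gam}, $\Gamma=I+O(L^6/n)$. Thus, w.h.p., $\Omega=I+O(L^2/\sqrt n)$, $\xi_n=O(L^6)$ and $J_n=\nu+O(\omega^2)$. From \eqref{y} and \eqref{Xi},
\begin{equation}
\label{Near}
\wh G_n^{1/2}=\big|\sqrt n\,Z-\sqrt n\,\beta\big|_2+O(\omega^2/\sqrt n).
\end{equation}
When $q=1$, the first identity in \eqref{Top} gives $\Lambda_{n-1}=\nu/(\kappa^2\Omega_{00})$, so that
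\begin{equation*}
\cM^2\Lambda_{n-1}=\|V\|_n^2\big(1+O(L^2/\sqrt n)\big).
\end{equation*}
This used only $\delta(A)=O(L^6/n)$, and it does not involve the factorization of $A$. We may therefore apply it to the same $A$ with sample size $n+1$. Since $V_{n+1}^2\leq L^2$ w.h.p., we get $\Lambda_{n-1}/\Lambda_n=1+O(L^2/\sqrt n)$. Also $|\res_n|\leq C\omega$ w.h.p., by \eqref{Res}. By \eqref{Link}, the expansion \eqref{Near} holds for $\wh T_n$ and $\wh H_n^2$ in place of $\wh G_n$.

\smallskip
To prove \eqref{Main}, it is enough to show that every sequence of sample sizes and parameters has a subsequence along which the difference tends to zero. We may suppose that either $n|\beta|_2^2\to\infty$ or $\sqrt n\beta\to h\in\dR^q$. In the first case, the statistics tend to infinity in probability by \eqref{Far} or \eqref{Near}, because $\dE\ip V{U_j}^2\leq Cn$. So does $\chi^2_q(n\delta(A))$. In the second case, $\Gamma\to I$. Lemma \ref{LemCLT} and the Cram\'er-Wold device give $\sqrt nZ\liml\cN(0,I)$. By \eqref{Near}, the statistics converge in law to $\chi_q^2(|h|_2^2)$, while $n\delta(A)\to|h|_2^2$. \qed

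\subsection*{D.3. Proof of Theorem \ref{ThmRate}}
All exceptional events now have probability $O(n^{-1/2})$, so \eqref{Far} settles the distant alternatives. Suppose that $nb_0^2\leq L^6$. By Bernstein's inequality, $|\nu/n-1|\leq L/\sqrt n$ w.h.p. By \eqref{V1}, the terms of $\ip V{U_0}$ that contain $V_0$ add up to $O(L)$. Hence, w.h.p.,
\begin{equation*}
\sqrt n\,Z_0=\frac{Q_n}{\sqrt n}+O\Big(\frac{L^3}{\sqrt n}\Big),\qquad Q_n=\sum_{1\leq i<k\leq n}b_{k-i}V_iV_k.
\end{equation*}
We use the following theorem of G\"otze and Tikhomirov \cite{GT}, see also \cite[Theorem 3.1]{ShZ}. Let $G$ be a nonzero symmetric matrix with zero diagonal, and let the $V_k$ be independent and identically distributed, with mean zero, unit variance and a finite fourth moment. Then the Kolmogorov distance between the standardized form $\sum G_{kl}V_kV_l$ and $\cN(0,1)$ is at most $C\|G\|_{\mathrm{op}}/\|G\|_{\mathrm F}$, where $C$ depends only on the law of $V_1$.

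For $Q_n$, \eqref{Blab} gives $\|G\|_{\mathrm{op}}\leq3^d$ and
\begin{equation*}
2\|G\|_{\mathrm F}^2=\dE[Q_n^2]=n(1-b_0^2)-\sum_{l\geq1}\min(l,n)\,b_l^2=n+O(L^6).
\end{equation*}
So $Q_n/\sqrt n$ is within Kolmogorov distance $O(n^{-1/2})$ of $\cN(0,1)$. Moreover, $\sqrt n|b_0|=\sqrt{n\delta(A)}+O(\lambda L^3/n)$, and the density of $|\cN(h,1)|$ is bounded uniformly in $h$. Thus \eqref{Near} gives an error $O(\omega^2/\sqrt n)$, uniformly in $t\geq0$, for the three statistics. It remains to note that $\omega^2=L^{8p+18}$, and to enlarge $C$ to cover small $n$. \qed

\subsection*{D.4. Proof of Theorem \ref{ThmOpt}}
Consider a sequence with $\sqrt{n\delta(A)}\to h<\infty$, so that $\Gamma\to I$. We join $A$ to the null hypothesis without moving the roots of $A_uA_e$. Let
\begin{equation*}
g=-\sum_{j<q}(\Gamma^{-1}\beta)_j\,u_j\in K_s,\qquad A^{(t)}=A\cdot\big(1+(1-t)xg\big)\in\cA_d\quad(t\in\dR).
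\end{equation*}
Then $A^{(1)}=A$. We have $(1-A^{(0)})/(xA)=g_*-g$, and $\varphi_j(g)=-b_j$ for $j<q$. By \eqref{Ker} and \eqref{Gstar}, $A^{(0)}\in\cA_p$. Under $\dP_A$, $A^{(t)}X=V+(1-t)xgV$, so the Gaussian likelihood ratio of the sample satisfies
\begin{equation*}
\log\frac{\mathrm d\dP_{A^{(t)}}}{\mathrm d\dP_A}=(t-1)\ip V{xgV}-\frac{(t-1)^2}2[g]^2.
\end{equation*}
Now $\sqrt n|g|_1$ is bounded and $n|g|_2^2=n\beta'\Gamma^{-1}\beta\to h^2$. By Lemmas \ref{LemS} and \ref{LemCLT}, $[g]^2\to h^2$ in probability and $\ip V{xgV}\liml\cN(0,h^2)$. The experiments $(\dP_{A^{(t)}})_t$ therefore converge to the Gaussian experiment $(\cN(th,1))_t$.

From any subsequence, extract a further one along which $\dE_{A^{(t)}}[\psi_n]$ converges for all rational $t$. By the asymptotic representation theorem \cite[Theorem 15.1]{vdV}, such a pointwise limit of power functions is the power function $\pi$ of a test in the limit experiment. It is continuous in $t$, and $\pi(0)\leq\alpha$. The Neyman-Pearson lemma gives $\pi(1)\leq\dP(\cN(h,1)>v_\alpha)$, which proves (i).

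For (ii), it suffices to consider sequences in $\cA_{p+1}(R)$ with $\sqrt{n\delta(A)}\to h\in[0,\infty]$. If $h=\infty$, our tests have limiting power one. Otherwise we use the construction above. Let $r\geq1$ be the number of roots of $A_s$. The coefficient of $x^r$ in $A_s\cdot(1+(1-t)xg)$ is affine in $t$, vanishes at $t=0$ and equals $b_0$ at $t=1$. It is thus $tb_0$, which tends to zero. So, for each $t$, $A^{(t)}$ eventually has a root in the unit disc and belongs to $\cA_{p+1}(R)$. Hence $\pi(t)\geq\alpha\geq\pi(0)$ for all $t$. If $h=0$, then $\pi(1)=\pi(0)=\alpha$. If $h>0$, we use the fact that the two-sided test is uniformly most powerful unbiased for a normal mean. In both cases $\pi(1)\leq\dP(\chi_1^2(h^2)>t_\alpha)$, which by Theorem \ref{ThmMain} is the limiting power of our tests. \qed

\end{document}
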